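# Mixing Time and Cutoff for the Glauber Dynamics on the $p$-Spin Curie-Weiss Model, Uniformly in the Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed parameters $(\beta,h)$, the Glauber dynamics on the $p$-spin Curie-Weiss model is known to mix in time $\Theta(N\log N)$, $\Theta(N^{3/2})$ or $\exp(\Omega(N))$, except on a boundary curve where the order was left open. In this paper, we determine the order of the mixing time uniformly on bounded parameter sets, so that $(\beta,h)$ may depend on $N$ arbitrarily. We also give a necessary and sufficient condition for cutoff, and locate the cutoff together with a Gaussian correction term. For fixed parameters, this yields order $N^{4/3}$ on the boundary curve, cutoff with an explicit constant and window $O(N)$ in the fast phase, and order $Ne^{N\Gamma}$ in the slow phase, where $\Gamma$ is the largest free energy barrier. These results follow from one theorem, which covers every polynomial mean-field interaction, however degenerate the stationary points of its free energy are.

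## 1. Introduction

Ising models with higher-order interactions describe binary variables that influence each other in groups, and the Glauber dynamics is the standard way to sample from them. Its running time can jump from nearly linear to exponential across a phase boundary. Estimates for fixed parameters say little about a finite system near such a boundary, since their constants degenerate there. We study this problem when all groups of the same size interact equally.

For a polynomial $F(x)=\sum_{j=1}^p\beta_jx^j$ with real coefficients, the *mixed $p$-spin Curie-Weiss model* is
$$\mathbb P_F(\boldsymbol x)\propto \exp\{NF(\bar x)\},\qquad \boldsymbol x\in\mathcal C_N:=\{-1,1\}^N,\quad \bar x:=\frac1N\sum_{i=1}^Nx_i .$$
The $p$-spin model is the case $F(x)=\beta x^p+hx$. Put $\lambda(x):=\tanh F'(x)$ and $c_k:=2k/N-1$. From a configuration with $k$ plus spins, the dynamics $\boldsymbol X^t$ picks a uniform site. It flips a minus spin with probability $a_k$ and a plus spin with probability $b_k$, where
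$$a_k=\frac{1+\lambda(c_k)}2+O(1/N),\qquad b_k=\frac{1-\lambda(c_k)}2+O(1/N).\tag{1.1}$$

We treat two versions at once. The exact heat-bath dynamics satisfies (1.1) and is reversible for $\mathbb P_F$. The update rule written in Samanta, Mukherjee and Zhang (2024) is (1.1) without error terms. By detailed balance, its reversible law is proportional to $(1+O(1/N))\cosh(F'(\bar x))\,\mathbb P_F(\boldsymbol x)$. In both cases $\pi$ denotes the stationary law, and
$$d(t):=\max_{\boldsymbol x}d_{\rm TV}\big(\mathbb P_{\boldsymbol x}(\boldsymbol X^t\in\cdot),\pi\big),\qquad t_{\rm mix}(\epsilon):=\min\{t:d(t)\le\epsilon\}.$$
The relaxation time $t_{\rm rel}$ is the inverse of the absolute spectral gap. A sequence of chains has *cutoff* if $t_{\rm mix}(\epsilon)/t_{\rm mix}(1-\epsilon)\to1$ for all $\epsilon\in(0,1)$.

The case $p=2$, $h=0$ is well understood. Levin, Luczak and Peres (2010) proved cutoff at high temperature and order $N^{3/2}$ at criticality. Ding, Lubetzky and Peres (2009) described the transition when $\beta$ depends on $N$, and Karageorgiou and Prodromidis (2025) found the high-temperature limit profile. For the mean-field Potts model, Cuff et al. (2012) obtained order $N^{4/3}$ at the spinodal temperature, with a scaling window $N^{-2/3}$. Kim and Lee (2026) gave sharp low-temperature asymptotics for that model. Metastable transition times for $p=2$ with a field are treated in Bovier and den Hollander (2015, Chapter 13), and a slow mixing result for zero-field tensor models appears in Mikulincer and Piana (2024).

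The number of plus spins is a birth-and-death chain. For lazy chains of this kind, Ding, Lubetzky and Peres (2010) showed that cutoff is equivalent to $t_{\rm rel}=o(t_{\rm mix})$. Chen and Saloff-Coste (2015) expressed the cutoff time and window through means and variances of hitting times.

To describe what is known for the $p$-spin model, define
$$H(x):=F(x)-I(x),\qquad I(x):=\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}.$$
Samanta, Mukherjee and Zhang (2024) divide the parameters $(\beta,h)\in(0,\infty)\times\mathbb R$ into four sets:

1. **Locally regular points** $\mathfrak R_p$: $H$ has exactly one stationary point, and $H''<0$ there.
2. **Locally critical points** $\mathfrak C_p$: $H$ has several local maximizers.
3. **Special points** $\mathfrak S_p$: $H$ has one local maximizer, and $H''=0$ there.
4. **Boundary points** $\mathfrak B_p$: $H$ has one local maximizer, $H''<0$ there, and $H$ also has a stationary inflection point.

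For fixed parameters and $p\ge3$, their main theorem gives mixing times $\Theta(N\log N)$, $e^{\Omega(N)}$ and $\Theta(N^{3/2})$ on the first three sets. On $\mathfrak B_p$ they prove the lower bound $\Omega(N^{4/3})$. They ask for the order on $\mathfrak B_p$, for cutoff on $\mathfrak R_p$, and for the transition near the special points.

In this paper, we answer all three questions through estimates that are uniform in the parameters. We follow the hitting time approach of the works on birth-and-death chains above, and add two ingredients. The first compares the full dynamics with its magnetization from any initial configuration, with no assumption on the shape of $H$. The second evaluates the mean and standard deviation of the relevant hitting times to within $O(t_{\rm rel})$, even while stationary points of $H$ merge.

## 2. Main Results

We begin with the mixed model. Fix $p\ge2$ and $A\ge1$, and assume $\sum_jj|\beta_j|\le A$. Let $\rho:=\tanh(A+1)$ and $\mathcal J:=[-\rho,\rho]$. Then $H'\ge1$ on $(-1,-\rho]$ and $H'\le-1$ on $[\rho,1)$.

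Let $D$ be the smallest even integer greater than $p$. Since
$$-H^{(D)}(x)=\tfrac12(D-2)!\,\{(1-x)^{1-D}+(1+x)^{1-D}\}\ge1,\tag{2.1}$$
the derivative $H^{(j)}$ has at most $D-j$ zeros for $1\le j\le D$. Define
$$\ell(x):=\Big(\max_{1\le j\le D}|NH^{(j)}(x)|^{1/j}\Big)^{-1},\qquad w:=\ell e^{NH},\qquad r:=\ell e^{-NH},\qquad \ell_*:=\max_{\mathcal J}\ell .$$
The length $\ell(x)$, of a kind familiar from van der Corput estimates, is the distance over which $NH$ changes by order one near $x$.

Call a local maximizer $m$ of $H$ a *center* if $w(y)\le Aw(m)$ for all local maximizers $y$. A center always exists. Fix one, and set
$$\mathsf R:=N^2\max\Big\{\ell_*^2,\ \max_{y,z}w(y)r(z)\Big\},$$
where $y,z$ range over the stationary points of $H$ with $z$ between $y$ and $m$, endpoints included.

Next, let
$$\chi(x):=\frac{H'(x)}{\lambda(x)-x}=\int_0^1\frac{ds}{1-(x+s(\lambda(x)-x))^2}.$$
We have $\chi\ge1$, and $\chi,\chi'$ are uniformly bounded on $\mathcal J$. With $\mathcal J_-:=[-\rho,m]$ and $\mathcal J_+:=[m,\rho]$, define
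$$\mathsf T_\pm:=N^2\int_{\mathcal J_\pm}\chi\ell\,dx,\qquad \mathsf S_\pm:=\Big(2N^4\int_{\mathcal J_\pm}(1-x\lambda(x))\chi^3\ell^3\,dx\Big)^{1/2},$$
and put $\mathsf T:=\max\mathsf T_\pm$ and $\mathsf S:=\max\mathsf S_\pm$. Let $\Phi$ be the standard normal distribution function and $z_\epsilon:=\Phi^{-1}(1-\epsilon)$.

**Theorem 2.1.** *The following hold for all large $N$. The implied constants and the threshold for $N$ depend only on $p$, $A$ and $\epsilon$.*

1. *$t_{\rm rel}=\Theta(\mathsf R)$, and $t_{\rm mix}(\epsilon)=\Theta(\mathsf T+\mathsf R)$ for $\epsilon\in(0,\frac12)$.*
2. *For $\epsilon\in(0,1)$,*
$$t_{\rm mix}(\epsilon)=\max\Big\{\tfrac12N\log N,\ \mathsf T_-+z_\epsilon\mathsf S_-,\ \mathsf T_++z_\epsilon\mathsf S_+\Big\}+O\big(\mathsf R\log(2+\mathsf S/\mathsf R)\big).$$
3. *Along any sequence $F=F_N$ in this class, cutoff occurs if and only if $\mathsf R=o(\mathsf T)$.*

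For the $p$-spin model, the answer can be written in terms of three numbers that do not involve $N$. Let $m_*$ be any global maximizer of $H$, and put
$$\kappa:=-H''(m_*),\qquad g:=\inf_{x\ne m_*}\frac{H'(x)}{m_*-x},\qquad \Gamma:=\max\{H(y)-H(z):z\text{ is between }y\text{ and }m_*\}.$$
Note that $\kappa\ge0$ and $g\le\kappa$. Write $n:=N\kappa^2$, and $\gamma:=g/\kappa$ when $\kappa>0$.

**Theorem 2.2.** *Let $p\ge2$ and $F(x)=\beta x^p+hx$. The following hold for large $N$, uniformly over any bounded set of parameters $(\beta,h)\in(0,\infty)\times\mathbb R$.*

1. *For $\epsilon\in(0,\frac12)$, we have $t_{\rm mix}(\epsilon)=\Theta_\epsilon(N^{3/2})$ if $n\le2$. If $n>2$, then*
$$t_{\rm mix}(\epsilon)=\Theta_\epsilon\left(\frac N\kappa\Big[\log n+\frac{e^{N\Gamma}}{|\gamma|^{1/2}+n^{-1/3}}\Big]\right).$$
2. *Along a bounded sequence $(\beta_N,h_N)$, cutoff occurs if and only if $N^2\kappa g^3\to+\infty$.*
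3. *In that case, for $\epsilon\in(0,1)$,*
$$t_{\rm mix}(\epsilon)=\max\Big\{\tfrac12N\log N,\ T_-+z_\epsilon S_-,\ T_++z_\epsilon S_+\Big\}+O_\epsilon\big(R\log(2+S/R)\big).$$
*Here, with $E_\pm:=\{x\in[-1,1]:\pm(x-m_*)\ge(N\kappa)^{-1/2}\}$,*
$$T_\pm:=N\int_{E_\pm}\frac{dx}{|\lambda(x)-x|},\qquad S_\pm^2:=2N\int_{E_\pm}\frac{1-x\lambda(x)}{|\lambda(x)-x|^3}\,dx,\qquad R:=\frac N\kappa+\frac1{\kappa g^2},$$
*and $S:=\max S_\pm=\Theta(N/\kappa+N^{1/2}\kappa^{-3/4}g^{-5/4})$.*

Keeping the parameters fixed, we obtain the following strengthening of Theorem 2.1 in Samanta, Mukherjee and Zhang (2024).

**Corollary 2.1.** *Fix $p\ge2$, $(\beta,h)$ and $\epsilon\in(0,\frac12)$.*

1. *If $(\beta,h)\in\mathfrak R_p$, there is cutoff, and both $t_{\rm mix}(\epsilon)$ and $t_{\rm mix}(1-\epsilon)$ equal*
$$\frac{N\log N}{2\min\{1,(1-m_*^2)\kappa\}}+O_\epsilon(N).$$
2. *If $(\beta,h)\in\mathfrak C_p$, then $\Gamma>0$ and $t_{\rm mix}(\epsilon)=\Theta_\epsilon(Ne^{N\Gamma})$.*
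3. *If $(\beta,h)\in\mathfrak S_p$, then $t_{\rm mix}(\epsilon)=\Theta_\epsilon(N^{3/2})$.*
4. *If $(\beta,h)\in\mathfrak B_p$, then $t_{\rm mix}(\epsilon)=\Theta_\epsilon(N^{4/3})$.*

*There is no cutoff in cases 2–4.*

To illustrate Theorem 2.2, shift the field by a small amount $\eta$. From a boundary point, $\kappa$ stays of order one and $|g|$ has order $|\eta|$, so the critical window is $|\eta|=O(N^{-2/3})$. From a special point, both $\kappa$ and $g$ have order $|\eta|^{2/3}$. The critical window is then $|\eta|=O(N^{-3/4})$, and beyond it there is cutoff at a time of order $N|\eta|^{-2/3}\log(N|\eta|^{4/3})$. The error in part 3 is $o(S)$ when $n^{-2/3}\ll\gamma\ll n^{-2/5}$, so the Gaussian term is significant in that range.

Theorem 2.1 is proved in Section 3. Theorem 2.2 and Corollary 2.1 are proved in Section 4.

## 3. Proof of Theorem 2.1

In this section, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $p$ and $A$, and $N$ is large. The properties of $\ell$ that we need are collected in Lemma B.1. In particular, $\ell$ and $e^{NH}$ change by bounded factors over distances $O(1/N)$, so their sums over the grid $(c_k)$ may be compared with integrals.

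Since $|H'(x)|\lesssim|x-m|$ on $\mathcal J$, we have $\ell(x)\gtrsim\min\{N^{-1/2},(N|x-m|)^{-1}\}$. Together with the definitions, this gives
$$\mathsf R\gtrsim N,\qquad \mathsf T\gtrsim N\log N,\qquad \mathsf S^2\lesssim\mathsf R\mathsf T,\qquad \mathsf S/\mathsf R\lesssim\ell_*^{-1/2}\lesssim N^{1/4}.\tag{3.1}$$

### 3.1. Reduction to the magnetization chain

Let $K_t$ be the number of plus spins of $\boldsymbol X^t$. Denote its transition matrix by $P$, its stationary law by $\mu$, and its worst-case total variation distance by $d_{\rm mag}(t)$.

**Lemma 3.1.** *For all $t\ge0$,*
$$0\le d(t)-d_{\rm mag}(t)\le\min\Big\{C\sqrt Ne^{-t/N}+\frac CN,\ N\Big(1-\frac1{2N}\Big)^t\Big\},\tag{3.2}$$
$$d(t)\ge1-Ce^{2t/N}/N.\tag{3.3}$$

*Proof.* Projection gives $d_{\rm mag}\le d$. For the upper bound, equip each slice $\{\boldsymbol x:\bar x=c_k\}$ with the uniform law. Let $U_k$ be the kernel from slice $k$ to slice $k+1$ that flips a uniform minus spin. Its adjoint flips a uniform plus spin. Given the path $K_0,\dots,K_t$, the law of $\boldsymbol X^t$ is $M(\boldsymbol X^0,\cdot)$, where $M$ is the product of these kernels along the jumps of the path.

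We use the classical harmonic decomposition of the slices (Diaconis and Shahshahani, 1987). The $L^2$ space of slice $k$ is an orthogonal sum of spaces $V_{k,j}$, $0\le j\le\min\{k,N-k\}$, of dimensions $\binom Nj-\binom N{j-1}$. The space $V_{k,0}$ consists of the constants. The operators $U_k$ and $U_k^*$ act between $V_{k+1,j}$ and $V_{k,j}$ as $\sigma_{k,j}$ times an isometry, where
$$\sigma_{k,j}^2=\Big(1-\frac j{k+1}\Big)\Big(1-\frac j{N-k}\Big),$$
and they annihilate a space that has no counterpart.

To see this value, let $\mathcal U,\mathcal D$ be the unnormalized raising and lowering operators. Then $V_{k,j}$ is the image under $\mathcal U^{k-j}$ of the kernel of $\mathcal D$ on slice $j$. The relation $\mathcal{DU}-\mathcal{UD}=N-2k$ on slice $k$ gives, by induction, $\mathcal{DU}=(k+1-j)(N-k-j)$ on $V_{k,j}$.

By Bernoulli's inequality, $\sigma_{k,j}\le\sigma_{k,1}^j$. Let $\Lambda_t$ be the product of the numbers $\sigma_{k,1}$, with one factor for each jump between $k$ and $k+1$ up to time $t$. By permutation symmetry, the chi-square divergence of $M(\boldsymbol x,\cdot)$ from the uniform law is the same for all $\boldsymbol x$ in slice $K_0$. It therefore equals
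$$\|M\|_{\rm HS}^2-1\le\sum_{j\ge1}\binom Nj\Lambda_t^{2j}\le e^{N\Lambda_t^2}-1 .$$
The conditional total variation distance is thus at most $\min\{1,\sqrt N\Lambda_t\}$. Since $\pi$ is uniform on each slice,
$$d(t)\le d_{\rm mag}(t)+\max_{0<k<N}\mathbb E_k\min\{1,\sqrt N\Lambda_t\}.\tag{3.4}$$
The starts $k=0,N$ can be omitted because they give exchangeable laws.

Let $\Pi_t$ be the product of a factor $1-1/(N-k)$ for each upward jump from $k$ and a factor $1-1/k$ for each downward jump from $k$. Both $\Lambda_t$ and $\Pi_t$ vanish once the path visits $\{0,N\}$. Before that, checking one jump at a time gives
$$\Lambda_t=\Pi_t\sqrt{\frac{K_0(N-K_0)}{K_t(N-K_t)}}\le\sqrt N\,\Pi_t .$$
From a state $0<k<N$, the next factor of $\Pi_t$ has mean $1-(a_k+b_k)/N$. Hence $\mathbb E\Pi_t\le(1-1/N+C/N^2)^t$, which proves the second upper bound in (3.2).

For the first, we may assume $t\ge N$. Each update produces each sign with probability at least some constant $\alpha>0$. Generate the updates by independent uniform variables, so that a value below $\alpha$ always produces a plus. Count the sites whose last update lies in the last $N$ steps and uses such a value. This count has mean at least $\alpha N/2$, and altering one step changes it by at most $2$.

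By the bounded differences inequality, applied to both signs, $\min\{K_t,N-K_t\}\ge\alpha N/4$ with probability $1-O(1/N)$. On this event $\Lambda_t\lesssim\Pi_t$. Also $\mathbb E\Pi_t\lesssim e^{-t/N}+N^{-2}$, as one sees by treating $t\le2N\log N$ and $t>2N\log N$ separately. Now (3.4) gives (3.2).

For (3.3), we may assume $t\le\frac12N\log N$. Start from $\boldsymbol x$ with $|\bar x|\le1/N$, and put $Y(\boldsymbol X):=\sum_i(x_i-\bar x)X_i$. This statistic comes from the two-coordinate chain of Levin, Luczak and Peres (2010). Its coefficients sum to zero, so
$$\mathbb E[Y(\boldsymbol X^{s+1})\mid\boldsymbol X^s]=\Big(1-\frac{a_{K_s}+b_{K_s}}N\Big)Y(\boldsymbol X^s).$$
Thus $Y(\boldsymbol X^t)\prod_{s<t}(1-(a_{K_s}+b_{K_s})/N)^{-1}$ is a martingale, with initial value at least $N/2$. The product is of order $e^{t/N}$. The increment at time $s$ is $O(e^{s/N})$, so the variance is $O(Ne^{2t/N})$.

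By Chebyshev's inequality, $Y(\boldsymbol X^t)\ge Ne^{-t/N}/C$ with probability $1-O(e^{2t/N}/N)$. On the other hand, exchangeability gives $\mathbb E_\pi Y^2\le2N$. The same event therefore has $\pi$-probability $O(e^{2t/N}/N)$. ∎

### 3.2. The relaxation time

The chain $K_t$ moves up with probability $u_k:=(1-k/N)a_k$ and down with probability $v_k:=(k/N)b_k$. By (1.1),
$$u_k-v_k=\tfrac12(\lambda(c_k)-c_k)+O(1/N),\qquad u_k+v_k=\tfrac12(1-c_k\lambda(c_k))+O(1/N).\tag{3.5}$$
Also $a_k/b_{k+1}=e^{N(F(c_{k+1})-F(c_k))}(1+O(1/N))$. Detailed balance and Stirling's formula then give a number $Z$ such that
$$\mu_k\asymp e^{NH(c_k)}/Z\qquad\text{for }|c_k|\le\tanh(A+2).\tag{3.6}$$
Let $k_0$ be the first index with $c_{k_0}\ge-\rho$. For $1\le k\le k_0$,
$$\frac{\mu_{k-1}}{\mu_k}\le\frac{1+c_k}{1-c_k}\,e^{2A}(1+O(1/N))\le\frac12.\tag{3.7}$$
The symmetric statement holds at the right end.

The kernel that updates a given site has eigenvalues $1$ and $1-a_k-b_{k+1}=O(1/N)$. Hence the full transition matrix, the matrix $P$, and all principal submatrices of $P$ have spectrum in $[-\frac12,1]$.

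Let $c_o$ be a grid point nearest to $m$, and let $\tau$ be the hitting time of $o$. We write the arguments for $k<o$, the other side being symmetric. For such $k$, the probability $u_k$ is bounded away from $0$ and $1$. Put $\Omega_k:=\sum_{j=k}^{o-1}(\mu_ju_j)^{-1}$. By (3.6), (3.7) and Lemma B.1(d), for $k_0\le k<o$,
$$\mu[0,k]\lesssim\frac NZ\max_{[-\rho,c_k]}w,\qquad \Omega_k\lesssim NZ\max_{[c_k,m]}r.\tag{3.8}$$
For $k<k_0$, (3.7) gives $\mu[0,k](\Omega_k-\Omega_{k_0})\lesssim1$. Combining these bounds with Lemma B.1(e), we obtain
$$B:=\max_{k<o}\mu[0,k]\,\Omega_k\lesssim\mathsf R.\tag{3.9}$$

**Lemma 3.2.** *We have $t_{\rm rel}\asymp\mathsf R$. Moreover, there is $\theta\asymp1/\mathsf R$ such that $1-\theta$ bounds the absolute values of the nontrivial eigenvalues of $P$, and of all eigenvalues of $P$ killed at $o$.*

*Proof.* The discrete Hardy inequality (Miclo, 1999) states that if $f_o=0$, then
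$$\sum_{k<o}\mu_kf_k^2\le4B\sum_{k<o}\mu_ku_k(f_{k+1}-f_k)^2 .$$
Together with (3.9) and its analogue on the right, this proves the claim about the killed chain. The claim about $P$ follows from $\operatorname{Var}_\mu f\le\mathbb E_\mu(f-f_o)^2$. Since $1-1/t_{\rm rel}=\lim_td(t)^{1/t}$, (3.2) now gives $t_{\rm rel}\lesssim\mathsf R+N\lesssim\mathsf R$.

For the lower bound, take $y\le x\le m$ in $\mathcal J$, with nearest grid indices $i\le k\le o$. Put $n_j:=\lceil N\ell(c_j)\rceil\asymp N\ell(c_j)$. For $j\in\{i,k,o\}$, Lemma B.1(b) shows that $\mu_{j'}\asymp\mu_j$ whenever $|j'-j|\le2n_j$.

Let $f$ equal $1$ on $[0,k-n_k]$, equal $0$ on $[k,N]$, and be linear in between. Its Dirichlet form is $O(\mu_k/n_k)$. Summing (3.6) and using (3.7) and Lemma B.1(d), (e), we find $Z\lesssim Nw(m)$. Therefore
$$\mu(f=0)\gtrsim n_o\mu_o\gtrsim1.$$
We also have $\mu(f=1)\gtrsim n_i\mu_i$. If $i\le k-n_k$, this follows by summing over $[i-n_i,i]$. Otherwise, sum over $[k-2n_k,k-n_k]$, and note that $n_i\mu_i\lesssim n_k\mu_k$ because $\ell$ is Lipschitz.

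As $\operatorname{Var}_\mu f\ge\mu(f=0)\mu(f=1)$, we conclude that
$$t_{\rm rel}\gtrsim n_i\mu_i\,n_k/\mu_k\asymp N^2w(y)r(x).$$
This bound and its mirror image cover every term in the definition of $\mathsf R$, with $x=y$ giving $N^2\ell_*^2$. ∎

Define $\Psi(t):=\max\{\mathbb P_0(\tau>t),\mathbb P_N(\tau>t)\}$. Since $K_t$ has nearest-neighbor steps, $\Psi(t)=\max_k\mathbb P_k(\tau>t)$.

**Lemma 3.3.** *For integers $t\ge0$ and $s\ge1/\theta$,*
$$d_{\rm mag}(t)\ge\Psi(t+s)-e^{-\theta s},\qquad d_{\rm mag}(t+s)\le\Psi(t)+e^{-\theta s/2}.$$

*Proof.* Lemma 3.2 gives $\mathbb P_\mu(\tau>s)\le(1-\theta)^s$ for all $s$. The Markov property at time $t$ gives $\mathbb P_k(\tau>t+s)\le d_{\rm mag}(t)+\mathbb P_\mu(\tau>s)$, which is the first bound.

Let $\xi_j$ be the nontrivial eigenvalues of $P$, with orthonormal eigenfunctions $\varphi_j$. The identity $\mu_o\mathbb E_\mu\tau=\sum_{t\ge0}(P^t(o,o)-\mu_o)$ (Levin and Peres, 2017, Chapter 10) gives
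$$\sum_j\frac{\varphi_j(o)^2}{1-\xi_j}=\mathbb E_\mu\tau\le\frac1\theta.$$
Since $(1-\xi)|\xi|^s\le1/s\le\theta$ on $[-\frac12,1]$,
$$4\,d_{\rm TV}(P^s(o,\cdot),\mu)^2\le\sum_j\varphi_j(o)^2\xi_j^{2s}\le e^{-\theta s}.$$
The second bound follows from the strong Markov property at $\tau$. ∎

### 3.3. The hitting time of the center

The next lemma is the main estimate.

**Lemma 3.4.** *We have $\mathbb E_0\tau=\mathsf T_-+O(\mathsf R)$ and $\operatorname{Var}_0\tau=\mathsf S_-^2+O(\mathsf R^2)$. The same holds from $N$, with $\mathsf T_+$ and $\mathsf S_+$.*

*Proof.* All sums run over $0\le k<o$. Put $G_k:=\mu_k\Omega_k\ge1$ and $(\mathcal Lf)_k:=u_kf_k-v_kf_{k-1}$, where $f_{-1}:=0$. Detailed balance gives $\mu_ku_kf_k=\sum_{j\le k}\mu_j(\mathcal Lf)_j$. Hence
$$\sum_kf_k=\sum_kG_k(\mathcal Lf)_k,\qquad \sum_k|f_k|\le\sum_kG_k|(\mathcal Lf)_k|.\tag{3.10}$$

The process $\sum_{j<K_t}f_j-\sum_{s<t}(\mathcal Lf)_{K_s}$, started from $K_0=0$ and stopped at $\tau$, is a martingale. Comparing with (3.10), we see that $G_k$ is the expected number of visits to $k$ before $\tau$. The solution of $\mathcal Le=1$ is $e_k:=\mu[0,k]/(\mu_ku_k)$. The mean and quadratic variation of the martingale with $f=e$ give
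$$\mathbb E_0\tau=\sum_ke_k,\qquad \operatorname{Var}_0\tau=\sum_kG_k(u_ke_k^2+v_ke_{k-1}^2)-\mathbb E_0\tau.\tag{3.11}$$

*Step 1: an approximate solution.* Let $\phi:=2N\chi\ell$, so that $\phi\lesssim\sqrt{\mathsf R}$ on $\mathcal J$. Set $\phi_k:=\phi(c_k)$ for $k\ge k_0$ and $\phi_k:=0$ otherwise. With $\psi$ as in Lemma B.1, let $\eta_k:=1$ for $k\le k_0$, and
$$\eta_k:=N\int_{c_{k-1}}^{c_k}\big(\psi+\ell+\mathbf 1_{\{H'<0\}}\big)\,dx\qquad\text{for }k>k_0 .$$
Then $\eta_k\lesssim1$. We claim that
$$\phi_k/N+|\phi_k-\phi_{k-1}|+|1-(\mathcal L\phi)_k|\lesssim\eta_k.\tag{3.12}$$
For $k\le k_0$, this holds because $H'(c_{k_0})\ge\frac12$, so that $\phi_{k_0}\lesssim1$.

Let $k>k_0$. The first term is of order $\ell(c_k)\lesssim\eta_k$. Lemma B.1(a) gives $|\phi'|\lesssim N(\ell+\psi)$, so the oscillation of $\phi$ on $[c_{k-1},c_k]$ is $O(\eta_k)$. By (3.5), for every $x$ in this interval,
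$$(\mathcal L\phi)_k=\tfrac12(\lambda(x)-x)\phi(x)+O(\eta_k)=N\ell(x)H'(x)+O(\eta_k).$$
Since $|1-N\ell H'|\le\psi+2\cdot\mathbf 1_{\{H'<0\}}$, averaging over $x$ proves (3.12).

*Step 2: the total error.* We show that
$$\sum_kG_k\eta_k\lesssim\mathsf R.\tag{3.13}$$
By (3.7) and (3.9), the terms with $k\le k_0$ contribute at most $CN+\mu[0,k_0]\Omega_{k_0}\lesssim\mathsf R$. For $k>k_0$, (3.8) and Lemma B.1(d) give
$$G_k\lesssim N\ell(c_k)+Ne^{NH(c_k)}\sum_zr(z)\mathbf 1_{\{c_k\le z\}},$$
where $z$ ranges over the stationary points in $[-\rho,m]$. By Lemma B.1(d), (e), the second term contributes to (3.13) at most
$$CN^2\sum_zr(z)\int_{-\rho}^ze^{NH}\lesssim\mathsf R.$$
The first term contributes at most
$$CN^2\int_{-\rho}^m\ell\,\big(\psi+\ell+\mathbf 1_{\{H'<0\}}\big)\,dx .$$
Here $\int\ell(\psi+\ell)\lesssim\ell_*^2$, by Lemma B.1(c). Finally, on each of the boundedly many maximal intervals $[y,z]\subset[-\rho,m]$ where $H$ decreases,
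$$\int_y^z\ell=\int_y^zwe^{-NH}\lesssim w(y)r(z)\le\mathsf R/N^2.$$
This proves (3.13).

*Step 3: the mean.* Apply (3.10) to $e-\phi$. By (3.12) and (3.13),
$$\sum_k|e_k-\phi_k|\lesssim\mathsf R.\tag{3.14}$$
The Riemann sum $\sum_k\phi_k$ differs from $\frac N2\int_{-\rho}^m\phi=\mathsf T_-$ by $O(\sum_k\eta_k+\max\phi)=O(\mathsf R)$. This proves the formula for the mean. In particular, $\mathbb E_0\tau\lesssim N\sqrt{\mathsf R}+\mathsf R\lesssim\mathsf R^2$.

*Step 4: the variance.* We have $G_kv_k\le G_{k-1}u_{k-1}$. By (3.8), (3.9) and Lemma B.1(e), we also have $G_k(e_k+\phi_k)\lesssim\mathsf R$. Hence (3.14) shows that replacing $e$ by $\phi$ in the second sum of (3.11) costs $O(\mathsf R^2)$.

Put $\omega_k:=\frac12(1-c_k\lambda(c_k))\phi_k^2$. By (3.5) and (3.12),
$$u_k\phi_k^2+v_k\phi_{k-1}^2=\omega_k+O(\sqrt{\mathsf R}\,\eta_k),\qquad |\omega_k-\omega_{k-1}|\lesssim\sqrt{\mathsf R}\,\eta_k .$$
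Consequently,
$$(\mathcal L(\omega\phi))_k=\omega_k(\mathcal L\phi)_k+v_k\phi_{k-1}(\omega_k-\omega_{k-1})=\omega_k+O(\mathsf R\eta_k).$$
Using (3.10) and (3.13), we arrive at
$$\operatorname{Var}_0\tau=\sum_kG_k\omega_k+O(\mathsf R^2)=\sum_k\omega_k\phi_k+O(\mathsf R^2).$$
The last sum is a Riemann sum for $\frac N4\int_{-\rho}^m(1-x\lambda)\phi^3=\mathsf S_-^2$. Its error is $O(\mathsf R\sum_k\eta_k+\mathsf R^{3/2})=O(\mathsf R^2)$. ∎

**Lemma 3.5.** *For $\epsilon\in(0,1)$, there are $L,\alpha>0$, depending only on $p,A,\epsilon$, such that with $\delta:=\alpha/(2+\mathsf S/\mathsf R)$,*
$$\mathbb P_0(\tau>\mathsf T_-+z_\epsilon\mathsf S_-+L\mathsf R)\le\epsilon-\delta,\qquad \mathbb P_0(\tau>\mathsf T_-+z_\epsilon\mathsf S_--L\mathsf R)\ge\epsilon+\delta .$$
*The same holds from $N$, with $\mathsf T_+$ and $\mathsf S_+$.*

*Proof.* Let $\sigma^2:=\operatorname{Var}_0\tau$. By Lemma 3.4, we may replace $(\mathsf T_-,\mathsf S_-)$ by $(\mathbb E_0\tau,\sigma)$.

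The time $\tau$ is the sum of the independent passage times $\zeta_k$ from $k$ to $k+1$. Diagonalizing the restriction of $P$ to $\{0,\dots,k\}$ gives
$$\mathbb P(\zeta_k=t+1)=\sum_j\nu_j\xi_j^t,\qquad \nu_j\ge0,\quad \xi_j\in[-\tfrac12,1-\theta].$$
Therefore
$$\mathbb E\zeta_k^3=\sum_j\nu_j\frac{1+4\xi_j+\xi_j^2}{(1-\xi_j)^4}\le\frac3\theta\sum_j\nu_j\frac{1+\xi_j}{(1-\xi_j)^3}=\frac3\theta\,\mathbb E\zeta_k^2 .$$
Since $\mathbb P(\zeta_k=1)=u_k$ is bounded away from $0$ and $1$, we have $\operatorname{Var}\zeta_k\ge u_k(\mathbb E\zeta_k-1)^2\gtrsim(\mathbb E\zeta_k)^2$. Thus $\mathbb E|\zeta_k-\mathbb E\zeta_k|^3\lesssim\mathsf R\operatorname{Var}\zeta_k$. The Berry–Esseen theorem yields
$$\sup_z\big|\mathbb P_0(\tau\le\mathbb E_0\tau+z\sigma)-\Phi(z)\big|\le C\mathsf R/\sigma.$$

Let $L_1:=(C+1)/\min_{|z-z_\epsilon|\le1}\Phi'(z)$. If $\sigma\ge L_1\mathsf R$, taking $z=z_\epsilon\pm L_1\mathsf R/\sigma$ gives both inequalities with margin $\mathsf R/\sigma\gtrsim1/(2+\mathsf S/\mathsf R)$. If $\sigma<L_1\mathsf R$, Chebyshev's inequality gives them with margin $\frac12\min\{\epsilon,1-\epsilon\}$, for a larger $L$. ∎

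### 3.4. Completion of the proof

Let $t_*$ be the maximum in part 2, and let $s:=\lceil L'\mathsf R\log(2+\mathsf S/\mathsf R)\rceil$. We suppress integer rounding of times. By (3.1), for $L'$ large in terms of $p,A,\epsilon$, we have $s\ge1/\theta$ and
$$e^{-\theta s/2}+Ce^{-s/N}+C/N<\delta.$$
Lemmas 3.1, 3.3 and 3.5 then give $d(t_*+L\mathsf R+s)\le\epsilon$.

For the lower bound, we may assume $t_*\ge L\mathsf R+s$. If $t_*=\frac12N\log N$, then (3.3) gives $d(t_*-s)\ge1-Ce^{-2s/N}>\epsilon$. Otherwise, Lemmas 3.3 and 3.5 give
$$d(t_*-L\mathsf R-s)\ge\epsilon+\delta-e^{-\theta s}>\epsilon.$$
This proves part 2.

By (3.1), part 2 implies
$$t_{\rm mix}(\epsilon)=\max\{\tfrac12N\log N,\mathsf T\}+O_\epsilon\big(\mathsf R+\sqrt{\mathsf R\mathsf T}\big),$$
and the maximum is of order $\mathsf T$. This gives the upper bound in part 1. It also gives the lower bound when $\mathsf R/\mathsf T$ is below a small constant, and it gives cutoff when $\mathsf R=o(\mathsf T)$.

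The lower bound in the remaining case follows from Lemma 3.2 and the inequality
$$t_{\rm mix}(\epsilon)\ge(t_{\rm rel}-1)\log\frac1{2\epsilon}$$
(Levin and Peres, 2017, Theorem 12.5). Letting $\epsilon\downarrow0$ in this inequality shows that cutoff forces $t_{\rm rel}=o(t_{\rm mix}(\frac14))$, that is, $\mathsf R=o(\mathsf T)$. The proof of Theorem 2.1 is complete. ∎

## 4. Proof of Theorem 2.2 and Corollary 2.1

Consider a bounded sequence of parameters, with $N\to\infty$. It suffices to prove the estimates along a further subsequence of any given subsequence, with constants that may depend on it. We may thus assume that $(\beta,h)$ and $m_*$ converge, and that $n$ either is bounded or tends to infinity. Limits carry the subscript $\infty$.

In each case we will check that $w(y)\lesssim w(m_*)$ for all local maximizers $y$. Since $w$ does not depend on $A$, we can then enlarge $A$ and use $m_*$ as the center.

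Put
$$Q(x):=\frac{H'(x)}{m_*-x}=-\int_0^1H''(m_*+s(x-m_*))\,ds .$$
Then $Q(m_*)=\kappa$, $\inf Q=g$, and $Q\ge\frac12$ outside $\mathcal J$. On $\mathcal J$, the function $Q$ converges together with all its derivatives. If $\kappa_\infty>0$, Lemma A.1 shows that the zeros of $Q_\infty$ have multiplicity at most two.

Suppose instead that $\kappa\to0$. Then $H_\infty''(m_\infty)=0$, and maximality forces $H_\infty'''(m_\infty)=0$. By Lemma A.1, $Q''\asymp1$ on a fixed neighborhood of $m_\infty$, and $Q\asymp1$ on the rest of $\mathcal J$. Maximality of $m_*$ gives
$$0\ge H(m_*\pm s)-H(m_*)=-\tfrac12\kappa s^2\mp\tfrac13Q'(m_*)s^3+O(s^4).$$
Take $s=\sqrt\kappa$, or let $s\downarrow0$ if $\kappa=0$. This gives the first estimate below, and Taylor's formula for $Q$ gives the other two:
$$|Q'(m_*)|\lesssim\sqrt\kappa,\qquad |g|\lesssim\kappa,\qquad Q(x)\asymp(x-m_*)^2\quad\text{for }x\in\mathcal J,\ |x-m_*|\ge C\sqrt\kappa.\tag{4.1}$$

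### 4.1. Proof of Theorem 2.2 for bounded $n$

Here $\kappa=O(N^{-1/2})$. Put $s(x):=|x-m_*|+N^{-1/4}$. By (4.1) and Taylor's formula, $|H^{(j)}|\lesssim s^{4-j}$ for $1\le j\le4$. Since $Ns^4\ge1$, it follows that $1/\ell\lesssim Ns^3$. The reverse bound follows from $|H^{(4)}|\asymp1$ when $s\lesssim N^{-1/4}$, and from $|H'|\asymp s^3$ otherwise. Thus $\ell\asymp1/(Ns^3)$.

All stationary points lie within $O(N^{-1/4})$ of $m_*$, where $NH$ varies by $O(1)$. So $m_*$ is a center, $N\Gamma=O(1)$, and $\mathsf T\asymp\mathsf R\asymp N^{3/2}$. By Theorem 2.1, the mixing time has order $N^{3/2}$ and there is no cutoff.

If $n>2$, the formula in part 1 also has order $N^{3/2}$, because $\gamma$ is bounded. Finally, $N^2\kappa g^3\le n^2$ is bounded above, in agreement with part 2.

### 4.2. Proof of Theorem 2.2 for $n\to\infty$

Substitute $x=m_*+\sqrt\kappa\,y$, and put
$$\tilde H(y):=H(x)/\kappa^2,\qquad q(y):=Q(x)/\kappa,\qquad \tilde\ell(y):=\ell(x)/\sqrt\kappa .$$
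Then $n\tilde H=NH$, $\tilde H'(y)=-yq(y)$, $q(0)=1$ and $\inf q=\gamma$. The function $\tilde\ell$ is obtained from $(n,\tilde H)$ exactly as $\ell$ is obtained from $(N,H)$.

In the time unit $N/\kappa$, the quantities $\mathsf T$, $N^2\ell_*^2$ and $\mathsf S^2$ have the respective orders
$$\Big(n\int\tilde\ell,\quad n\max\tilde\ell^{\,2},\quad n^2\int\tilde\ell^{\,3}\Big).\tag{4.2}$$
A pair $(y,z)$ of stationary points contributes $n\tilde\ell(y)\tilde\ell(z)e^{n(\tilde H(y)-\tilde H(z))}$ to $\mathsf R$.

Along a subsequence, $q$ converges locally, with all derivatives, to a function $q_\infty$. This function has finitely many zeros, all nonzero and of multiplicity at most two. Indeed, if $\kappa\to0$, then (4.1) shows that $q_\infty$ is a quadratic polynomial, and that $q(y)\asymp y^2$ for $|y|\ge C$. In all cases $|\tilde H^{(j)}(y)|\lesssim1+|y|^3$ for $1\le j\le D$.

Fix small disjoint neighborhoods of the zeros of $\tilde H_\infty'$. We compute the contribution of each region to (4.2).

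*Outside the neighborhoods.* Here $1/\tilde\ell=n|\tilde H'|\asymp n(1+|y|^3)$. The contribution is $(O(1),O(1/n),O(1/n))$.

*Near a simple zero.* There is one zero $y_0$ of $\tilde H'$, and $1/\tilde\ell\asymp n|y-y_0|+n^{1/2}$. The contribution has order $(\log n,1,1)$. The origin is always such a zero.

*Near a double zero.* Suppose $q_\infty\ge0$, and index its zeros by $i$. On the $i$th neighborhood, $q''\asymp1$ and $|\tilde H'''|\asymp1$. Let $y_i$ minimize $q$ there, and put
$$\gamma_i:=q(y_i)\to0,\qquad \delta_i:=|\gamma_i|^{1/2}+n^{-1/3}.$$

If $\gamma_i\ge0$, then $|\tilde H'|\asymp q\asymp\gamma_i+(y-y_i)^2$ and $|\tilde H''|\lesssim q+|y-y_i|$. Using $(ns)^{1/2}\le n^{1/3}+ns^2$ for $s\ge0$, we get
$$1/\tilde\ell(y)\asymp n\big(\delta_i^2+(y-y_i)^2\big).\tag{4.3}$$
The contribution has order $\big(\delta_i^{-1},(n\delta_i^4)^{-1},(n\delta_i^5)^{-1}\big)$. Its first two entries are $O(n^{1/3})$.

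If $\gamma_i<0$, then $q$ has two zeros, at distance of order $|\gamma_i|^{1/2}$ from $y_i$. If $s$ is the distance to the nearer one, then $1/\tilde\ell\gtrsim n^{1/3}+ns^2$. So the first two entries of (4.2) are again $O(n^{1/3})$.

At both zeros $|\tilde H''|\asymp|\gamma_i|^{1/2}$, and hence $\tilde\ell\asymp(n\delta_i)^{-1/2}$. The zero closer to the origin is a local minimizer of $\tilde H$, and the other is a local maximizer. Their values differ by $\Gamma_i\asymp|\gamma_i|^{3/2}$. This pair contributes to $\mathsf R$ a term of order
$$\frac{e^{n\Gamma_i}}{\delta_i}\asymp n^{1/3}\,\frac{e^{n\Gamma_i}}{(1+n\Gamma_i)^{1/3}}.\tag{4.4}$$
The right side increases with $\Gamma_i$ and is at least $n^{1/3}$.

When $q_\infty\ge0$, the function $\tilde H_\infty$ strictly decreases away from the origin on both sides. Pairs from different neighborhoods therefore contribute $o(1)$, and $m_*$ is a center.

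Put $\delta_*:=|\gamma|^{1/2}+n^{-1/3}$. After passing to a subsequence, one of the following three cases holds.

**Case 1: $\gamma\ge0$.** Here $\Gamma=0$. Either $q_\infty$ has no zero and $\gamma\asymp1$, or $\gamma=\min_i\gamma_i$. Adding the contributions gives
$$\mathsf T\asymp\frac N\kappa\Big(\log n+\frac1{\delta_*}\Big),\qquad \mathsf R\asymp\frac N\kappa\Big(1+\frac1{n\delta_*^4}\Big),\qquad \mathsf S^2\asymp\frac{N^2}{\kappa^2}\Big(1+\frac1{n\delta_*^5}\Big).\tag{4.5}$$
Since $n\delta_*^3\ge1$, we have $\mathsf R\lesssim\mathsf T$, and part 1 follows. If $n\delta_*^3\to\infty$, then $\mathsf R=o(\mathsf T)$. If $n\delta_*^3$ is bounded, then $\mathsf R\asymp\mathsf T$. Finally, $n\delta_*^3\to\infty$ is equivalent to $n^2\gamma^3=N^2\kappa g^3\to\infty$.

**Case 2: $\gamma<0$ and $\gamma\to0$.** Here $q_\infty\ge0$ and $N\Gamma=n\max_i\Gamma_i\asymp n|\gamma|^{3/2}$, where the maximum is over $i$ with $\gamma_i<0$. By (4.4),
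$$\mathsf R\asymp\frac N\kappa\cdot\frac{e^{N\Gamma}}{\delta_*}\gtrsim\frac N\kappa\,n^{1/3}\gtrsim\mathsf T .$$
This proves part 1, and there is no cutoff.

**Case 3: $\gamma$ has a negative limit.** Here $\delta_*\asymp1$, and $\Gamma/\kappa^2$ converges to the largest barrier of $\tilde H_\infty$, which is positive. Every local extremum of $\tilde H_\infty$ is a zero of $\tilde H_\infty'$ of odd multiplicity, so it is a simple zero. At the corresponding stationary point of $\tilde H$, we have $\tilde\ell\asymp n^{-1/2}$.

This applies to the local maximizers whose heights approach $\tilde H(0)$. The other local maximizers have exponentially small relative weight, so $m_*$ is a center.

It also applies to both members of any pair whose barrier is $\Gamma/\kappa^2-o(1)$. Indeed, a limit of such pairs realizes the largest barrier of $\tilde H_\infty$, so it consists of a local maximizer and a local minimizer. All other pairs contribute exponentially less. Hence $\mathsf R\asymp(N/\kappa)e^{N\Gamma}$, while $\mathsf T\lesssim(N/\kappa)\,n$. Again part 1 holds, and there is no cutoff.

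Parts 1 and 2 are now proved. For part 3, we are in Case 1 with $\delta_*\asymp\gamma^{1/2}$. Then (4.5) gives $\mathsf R\asymp R$, and shows that $\mathsf S$ has the order claimed for $S$.

The local formulas, including (4.3), show that $\ell\asymp1/(N|H'|)$ on $E_\pm\cap\mathcal J$. The same integrations therefore give the claimed order of $S$. By Lemma B.1(a), on $E_\pm\cap\mathcal J$ and for $j\in\{1,3\}$,
$$\Big|(\chi\ell)^j-\big(N|\lambda(x)-x|\big)^{-j}\Big|\lesssim\ell^j\psi .$$
By Lemma B.1(c), these differences change $\mathsf T_\pm$ by $O(\mathsf R)$ and $\mathsf S_\pm^2$ by $O(\mathsf R^2)$. The omitted interval around $m_*$ has length of order $\ell(m_*)$, so it contributes errors of the same orders. The part of $E_\pm$ outside $\mathcal J$ contributes $O(N)$.

Hence $T_\pm=\mathsf T_\pm+O(R)$ and $S_\pm=\mathsf S_\pm+O(R)$. Part 3 now follows from Theorem 2.1. ∎

### 4.3. Proof of Corollary 2.1

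On $\mathfrak R_p$, both $\kappa$ and $g$ are positive constants, so $R$ and $S$ have order $N$. Since $\chi(m_*)=1/(1-m_*^2)$,
$$\lambda(x)-x=-(1-m_*^2)\kappa\,(x-m_*)+O((x-m_*)^2).$$
Therefore
$$T_\pm=\frac{N\log N}{2(1-m_*^2)\kappa}+O(N),$$
and the first claim follows from part 3 of Theorem 2.2.

On $\mathfrak C_p$ we have $g<0<\Gamma$. Also $\kappa>0$, since otherwise $H$ would be strictly concave by Lemma A.1. On $\mathfrak S_p$ we have $\kappa=0$. On $\mathfrak B_p$ we have $\kappa>0$ and $g=\Gamma=0$. The remaining claims follow by substituting these values in parts 1 and 2 of Theorem 2.2. ∎

## 5. Discussion

We have determined the order of the mixing time, and decided whether cutoff occurs, for every bounded sequence of parameters of the $p$-spin Curie-Weiss model. Three mechanisms compete: forgetting the initial arrangement of the spins, following the drift of the magnetization, and diffusing across a flat region or a barrier. They take times $\frac12N\log N$, $\mathsf T$ and $\mathsf R$, respectively. Cutoff occurs exactly when the last is negligible.

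Theorem 2.1 also covers the higher degeneracies of mixed models. Suppose that $F$ is fixed and $H$ has one local maximizer. Let $j-1\ge2$ be the largest multiplicity of a zero $x_0$ of $H'$. Then $1/\ell\asymp N^{1/j}+N|x-x_0|^{j-1}$ near $x_0$. The mixing time is therefore $\Theta(N^{2-2/j})$, without cutoff.

When there is no cutoff, our estimates do not identify the leading constant. We also do not treat parameters or degrees that grow with $N$. For $p$-spin Potts models, the magnetization is multidimensional, and an analogue of Lemma 3.4 would need a different argument.

## Appendix A: Geometry of the Degenerate Points

The following fact is implicit in the description of the phases in Samanta, Mukherjee and Zhang (2024). We include a direct proof.

**Lemma A.1.** *Let $F(x)=\beta x^p+hx$, with $p\ge2$ and $\beta\ge0$. If $H''(x_0)=H'''(x_0)=0$, then $H$ is strictly concave and $H^{(4)}(x_0)<0$.*

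*Proof.* We have $(1-x^2)H''(x)=f(x)-1$, where $f(x):=\beta p(p-1)x^{p-2}(1-x^2)$. The hypothesis says that $f(x_0)=1$ and $f'(x_0)=0$, which forces $x_0^2=1-2/p$. As $f(x_0)>0$, this point is a global maximizer of $f$ on $[-1,1]$, and $f''(x_0)<0$. Hence $H''\le0$, with finitely many zeros, and $H^{(4)}(x_0)=f''(x_0)/(1-x_0^2)<0$. ∎

## Appendix B: Technical Results

We work in the setting of Theorem 2.1. Let $\mathcal J':=[-\tanh(A+2),\tanh(A+2)]$. The derivatives of $H$ up to order $D+1$ are uniformly bounded on $\mathcal J'$. Define
$$\psi:=\max_{2\le j\le D}\ell^j|NH^{(j)}|\in[0,1].$$

**Lemma B.1.**

(a) *On $\mathcal J'$ we have $1/N\lesssim\ell\le N^{-1/D}$ and $0\le1-N\ell|H'|\le\psi$. The function $\ell$ is Lipschitz, with $|\ell'|\le\psi$ almost everywhere.*

(b) *If $x,y\in\mathcal J'$ and $|y-x|\le L\ell(x)$, then $N|H(y)-H(x)|=O_L(1)$.*

(c) *$\int_{\mathcal J}\ell\psi\lesssim\ell_*^2$.*

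(d) *Suppose that $H$ is monotone on a closed interval $E\subset\mathcal J$, largest at the endpoint $y$ and smallest at the endpoint $z$. Then*
$$\max_Ew+\int_Ee^{NH}\lesssim w(y),\qquad \max_Er+\int_Ee^{-NH}\lesssim r(z).$$

(e) *We have $w\lesssim w(m)$ on $\mathcal J$. If $y\in\mathcal J$ and $x$ lies between $y$ and $m$, then $N^2w(y)r(x)\lesssim\mathsf R$.*

*Proof.* (a) The bounds on $\ell$ follow from (2.1) and the derivative bounds. Call $j$ *active* at $x$ if $\ell^j|NH^{(j)}|=1$ there. Either $1$ is active or $\psi=1$, which gives the second assertion.

Locally, $\ell$ is a minimum of finitely many smooth functions. Where it is differentiable, $|\ell'|=j^{-1}\ell^{j+1}|NH^{(j+1)}|$ for any active $j$. For $j=1$, this is at most $\psi$. For $2\le j<D$, it is at most $1=\psi$. For $j=D$, it is $O(\ell)$ by (2.1), and so it is at most $1=\psi$ for large $N$.

(b) Apply Taylor's formula, using $|NH^{(j)}(x)|\le\ell(x)^{-j}$ for the terms of order below $D$ and $N\le\ell(x)^{-D}$ for the remainder.

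(c) We have $\ell\psi\le\sum_{j=1}^{D-1}\ell^{j+2}|NH^{(j+1)}|$ and $\ell\le\min\{\ell_*,|NH^{(j)}|^{-1/j}\}$. Substitute $u=NH^{(j)}(x)$ on each of the at most $D$ intervals where $H^{(j)}$ is monotone. The integral of the $j$th term is then at most
$$D\int_{\mathbb R}\min\{\ell_*,|u|^{-1/j}\}^{j+2}\,du=D(j+2)\,\ell_*^2 .$$

(d) Let $x\in E$, $s:=|x-y|$ and $\Delta:=H(y)-H(x)$. By monotonicity, $|H-H(y)|\le\Delta$ between $y$ and $x$. Taking a $D$th finite difference with step $s/D$ and using (2.1), we get $s^D\lesssim\Delta$.

The Taylor polynomial of $H-H(y)$ at $y$, of degree $D-1$, is therefore $O(\Delta)$ between $y$ and $x$. By equivalence of norms on polynomials of bounded degree, $|H^{(j)}(y)|s^j\lesssim\Delta$ for $1\le j<D$. The same bound holds for $j=D$. Choosing $j$ active at $y$ gives $(s/\ell(y))^j\lesssim N\Delta$, and hence
$$e^{NH(x)}\lesssim e^{NH(y)}e^{-s/(C\ell(y))}.$$
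Integrating gives the bound on $\int_Ee^{NH}$. Multiplying by $\ell(x)\le\ell(y)+s$ gives the bound on $w$. The argument for $r$ is the same.

(e) Every point of $\mathcal J$ lies in an interval of monotonicity of $H$ whose higher endpoint is a local maximizer. So (d) and the definition of a center give $w\lesssim w(m)$.

For the second claim, suppose $y<x\le m$. Split $[-\rho,x]$ at the stationary points. Since $H'(-\rho)>0$, part (d) gives $w(y)\lesssim w(y')$, where $y'$ is either $x$ or a stationary point below $x$. If $y'=x$, then $w(y)r(x)\lesssim\ell(x)^2\le\mathsf R/N^2$. Otherwise, (d) gives $r(x)\lesssim r(z)$ for a stationary point $z\in[y',m]$. Then $w(y)r(x)\lesssim w(y')r(z)\le\mathsf R/N^2$. The case $x=y$ is immediate, and the other side of $m$ is symmetric. ∎
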